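\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Oh}{\mathcal{O}}

\title{The Speed-up of a Network of Bandits\\ under Player-Level Local Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $N$ players, activated one at a time at random, shares a $K$-armed bandit with bounded rewards. Through a server that has a clock, the players must find an $\epsilon$-best arm with probability $1-\delta$, where $\epsilon,\delta\le 1/8$. F\'eraud (2016) stated a speed-up of order $N/(1+\ln K)$ at a cost of $2N(K-1)\lceil\log_2K\rceil$ bits, without a quantitative privacy guarantee. We require the messages of each player to be $\alpha$-differentially private with respect to its \emph{entire history}. When the players are equally active, $\alpha\le1$ and $\alpha^2N\ge C\ln(K/\delta)$ for a universal constant $C$, our algorithm {\sc Private Distributed Knockout} has a worst-case speed-up of order $\alpha^2N$. Each player sends at most one bit, and $\Oh(N\log K)$ bits are transmitted in all. The speed-up and the condition on $N$ are both optimal up to constants, even among fully interactive algorithms. At $\alpha=1$ and under this condition, the earlier result is thus improved by a factor of order $\ln K$ in speed-up and $K$ in bits, with privacy added. We also give bounds for $\alpha>1$, for players that need not agree on an arm, and for non-uniform or unknown distributions of players.

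\medskip\noindent\textbf{Keywords:} local differential privacy, distributed algorithm, multi-armed bandits, best arm identification, sample complexity.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

A service provider can select the best of several options without collecting the events of its users. The events stay on devices or edge servers, called players, and a central server sees only short messages. F\'eraud \cite{F16} proposed this architecture for best arm identification. Its distinctive feature is that the algorithm does not choose which player acts next: the active player is drawn from a distribution.

Short messages can still be revealing. A player that lists the arms it wants to eliminate discloses the arm that its users prefer. Hiding a single event does not prevent this, because a preference shows in many events. The natural requirement is that the messages of a player be nearly independent of its whole history. We ask how much collaboration can accelerate learning under this requirement.

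\subsection{Related works}

A single player needs of order $t^*=K\epsilon^{-2}\ln(1/\delta)$ pulls in the worst case \cite{MT04}, and {\sc Median Elimination} attains this bound \cite{EMM06}. Theorem~2 of \cite{F16} states that a distributed version has a speed-up of order $N/(1+\ln K)$ and transmits $2N(K-1)\lceil\log_2K\rceil$ bits. Theorems~3 and~4 of that paper consider non-uniform distributions of players.\footnote{We compare with these results as stated. In the proof of Lemma~3 of \cite{F16}, substituting $\eta=\delta^{2/N}$ in $\ln(K/\eta)$ gives $\ln K+\frac2N\ln\frac1\delta$ rather than $\frac1N\ln\frac K\delta$, so that argument supports a smaller speed-up. We use no result of \cite{F16}.}

Without privacy, the trade-off between speed-up and communication rounds is studied in \cite{HKKLS13,TZZ19}. For synchronous players, Karpov and Zhang \cite{KZ23} obtain a gap-dependent speed-up $\Omega(N/\log^2K)$ with $\Oh(N\log^2K)$ words. For asynchronous players, Wang et al.\ \cite{W24} obtain a near-optimal sample complexity with $\tilde\Oh(NK)$ messages.

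The closest private algorithms are those of F\'eraud, Alami and Laroche \cite{FAL19} and of Rio et al.\ \cite{RBCS23}. Both eliminate arms at two levels, local and global. The first limits the confidence with which an adversary can infer a good arm from the messages of one player. The second treats that notion and also differential privacy. To our knowledge, neither determines the optimal speed-up when whole histories are protected. Private best arm identification with one learner is studied in \cite{AJAB26}, and regret minimization under user-level privacy in \cite{H23}.

In statistics, our privacy notion is called user-level local differential privacy \cite{ALS23,KBY24}. Kent, Berrett and Yu \cite{KBY24} obtain estimation rates up to logarithmic factors. They also show that $N\min\{\alpha,\alpha^2\}$ must be at least of the order of the logarithm of the number of hypotheses, an argument that we reuse. When each user holds a single sample, hypothesis selection needs a number of users linear in the number of hypotheses \cite{G20,PAA24}.

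We borrow several tools. Bits are protected by randomized response \cite{W65}. Knockout tournaments with growing confidence, and tree search with backtracking, come from Feige et al.\ \cite{FRPU94}. Shrinking tolerances appear in \cite{EMM06,FOPS17}. That only a few comparisons need to be correct is also exploited in \cite{PAA24}. Our lower bound combines the contraction inequality of \cite{DJW18} with the product structure of transcripts used in \cite{BGMNW16,DR19}.

\subsection{Our contribution}

Let $\kappa=\min\{\alpha,\alpha^2\}$ and $\beta=\min\{1,\alpha^2\}$. For equally active players, under the assumptions of Section~2, we determine the best worst-case speed-up of an $\alpha$-private algorithm as follows. Here $C$ is a universal constant.

\begin{center}
\begin{tabular}{lll}
\hline
Task & Few players & Many players\\
\hline
one arm for all & impossible if $\kappa N<\frac1{36}\ln\frac K\delta$ & $\Theta(\beta N)$ if $\kappa N\ge C\ln\frac K\delta$\\[3pt]
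one arm for each & $\Theta(1)$ if $\kappa N\le\frac1{36}\ln\frac1\delta$ & $\Theta(\beta N)$ if $\kappa N\ge C\ln\frac1\delta$\\[2pt]
\hline
\end{tabular}
\end{center}

\noindent No logarithmic factor is lost, either in the speed-up or in the thresholds. Above the threshold, privacy at level $\alpha=1$ costs only a constant factor in time.

Section~2 proves the lower bounds. Section~3 gives the matching algorithm, in which, for $\alpha\le1$, each player casts at most one randomized vote between two \emph{sets} of arms. The difficulty is that the votes are taken in many successive rounds. The durations of these rounds must sum to the order of the first one, and we cannot afford confidence $1-\delta$ in each of them. Section~4 treats an arbitrary distribution of players. There the relevant quantity is the share of events left once the most active players are removed.

\section{Problem setting}

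There are $K\ge2$ arms and $N$ players. At each step, a player is drawn from a distribution $P$, independently of the past. This player reads the downward messages waiting for it, pulls an arm, receives a reward in $[0,1]$, and may send an upward message to the server. The communication cost is the total number of bits, a message to all players being counted $N$ times. We write $p_n=P(n)$ and order the players so that $p_1\ge\dots\ge p_N>0$.

\begin{assumption}[common means]
Rewards are independent. Their law depends only on the player and the arm, and their mean $\mu_k$ depends only on the arm $k$.
\end{assumption}

\begin{assumption}[clock]
The server knows the current step. The players need not know it.
\end{assumption}

The clock is not assumed in \cite{F16}; Remark~\ref{rem:clock} shows how the main algorithm can do without it. Throughout, $\epsilon,\delta\in(0,1/8]$, implied constants are universal, and
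\[
L=\ln\frac1\delta,\qquad \Lambda=\ln\frac K\delta,\qquad t^*=\frac{KL}{\epsilon^2},\qquad W(s)=\sum_{n>s}p_n\quad(s\ge0\text{ real}).
\]

\begin{definition}[tasks]
An arm $k$ is \emph{$\epsilon$-best} if $\mu_k\ge\max_j\mu_j-\epsilon$. The server stops the exploration at an almost surely finite step $T$. In the \emph{common task}, it then broadcasts an arm, which must be $\epsilon$-best with probability at least $1-\delta$. In the \emph{individual task}, each player outputs its own arm, and for each player this arm must be $\epsilon$-best with probability at least $1-\delta$.
\end{definition}

\begin{definition}[speed-up]
Let $\bar T$ be the supremum of $\E T$ over all reward laws. The speed-up is $t^*/(p_N\bar T)$. As in \cite{F16}, the baseline $t^*/p_N$ is the time that the slowest player needs on its own.
\end{definition}

The \emph{log} of a player is its sequence of pairs (arm, reward). The \emph{transcript} records the active players, all messages with their times, and any public coins. Messages and public coins take countably many values. A player has a sampling rule, which chooses its arm, and a release rule, which chooses its message or silence. Both are Markov kernels of its log and of the current transcript. Coins shared by the two rules are public.

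\begin{definition}[privacy]\label{def:priv}
Let $\tau$ be a transcript up to some step, and let $h$ be a log with one entry for each activation of player $n$ in $\tau$. Let $q_n(\tau,h)$ be the product, over these activations, of the probabilities that the release rule gives to what $n$ sent in $\tau$, silence included. The algorithm is \emph{$\alpha$-private} if $q_n(\tau,h)\le e^\alpha q_n(\tau,h')$ for all $n,\tau,h,h'$.
\end{definition}

This is fully interactive local differential privacy, with the whole log as the protected datum. It protects the arms pulled as well as the rewards, also against the server. It does not hide when a player is active. The following bound holds even if all parties know $P$ and read the whole transcript.

\begin{theorem}\label{thm:lower}
Let $s=L/(36\kappa)$. Every $\alpha$-private algorithm for the common task satisfies
\[
\kappa N\ge\frac{\Lambda}{36}\qquad\text{and}\qquad \bar T\ge\frac{t^*}{2304\,\beta W(s)} .
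\]
Every $\alpha$-private algorithm for the individual task satisfies $\bar T\ge t^*/\big(2304\,(\beta W(s)+p_N)\big)$.
\end{theorem}

\begin{proof}
We use $K$ Bernoulli instances. In instance $1$, arm $1$ has mean $1/2$ and the others have mean $1/2-2\epsilon$. Instance $k\ge2$ raises the mean of arm $k$ to $1/2+2\epsilon$. In instance $k$, the only $\epsilon$-best arm is $k$. The divergence between the two laws of arm $k$ is $4\epsilon\ln\frac{1+4\epsilon}{1-4\epsilon}\le64\epsilon^2$.

\emph{Factorization.} Fix a complete transcript $\tau$. Let $Q_n^{k,\tau}$ be the law of the log obtained by running the sampling rule of player $n$ on instance $k$, with the transcript frozen to $\tau$. Grouping the factors in the probability of an execution by player gives
\[
\PP_k(\tau)=a(\tau)\prod_nF_n^k(\tau),\qquad F_n^k(\tau)=\sum_hQ_n^{k,\tau}(h)\,q_n(\tau,h),
\]
where $a(\tau)$ does not depend on $k$. We restrict attention to transcripts of positive probability, which by privacy are the same for all $k$. For two instances $j,k$, put $r=F_n^k/F_n^j\in[e^{-\alpha},e^\alpha]$ and $D_n^{jk}=\E_j[-\ln r]$. Then $\KL(\PP_j\|\PP_k)=\sum_nD_n^{jk}$.

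The measure $r\,\PP_j$ is the law of the transcript when player $n$ faces instance $k$ and the others face instance $j$. In this hybrid, the probability of $\{T>t\}$ is at most $e^\alpha\PP_j(T>t)$. The hybrid therefore stops almost surely, and $\E_jr=1$.

\emph{Contribution of one player.} We claim that
\begin{equation}\label{eq:one}
D_n^{jk}\le9\kappa\qquad\text{and}\qquad\sum_{k\ge2}D_n^{1k}\le288\,\beta\epsilon^2p_n\,\E_1T .
\end{equation}
Let $\alpha\le1$. By Definition~\ref{def:priv}, $|r-1|\le(e^\alpha-1)\TV(Q_n^{j,\tau},Q_n^{k,\tau})$. Since $r-1-\ln r\le(r-1)^2/r$,
\[
D_n^{jk}=\E_j[r-1-\ln r]\le e(e^\alpha-1)^2\,\E_j\TV^2\le9\alpha^2\,\E_j\TV(Q_n^{j,\tau},Q_n^{k,\tau})^2 .
\]
This gives the first inequality. For fixed $\tau$, Pinsker's inequality and the chain rule bound $\TV(Q_n^{1,\tau},Q_n^{k,\tau})^2$ by $32\epsilon^2$ times the expected number of pulls of arm $k$ under $Q_n^{1,\tau}$. Summed over $k$, these expectations are at most the number of activations of $n$ in $\tau$. By Wald's identity this number has mean $p_n\E_1T$, which gives the second inequality.

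Let $\alpha>1$. Then $D_n^{jk}\le\alpha$. Moreover, $D_n^{1k}$ is the divergence from $\PP_1$ to the hybrid. By data processing and the chain rule, it is at most $64\epsilon^2$ times the expected number of pulls of arm $k$ by player $n$. So \eqref{eq:one} holds again.

\emph{Common task.} For $k\ge2$, the event that the output is arm $1$ has probability at least $1-\delta$ under $\PP_1$ and at most $\delta$ under $\PP_k$. Hence
\begin{equation}\label{eq:test}
\KL(\PP_1\|\PP_k)\ge(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\frac L2 .
\end{equation}
Sum over $k\ge2$, using the first bound of \eqref{eq:one} for $n\le s$ and the second for $n>s$:
\[
\frac{(K-1)L}2\le\frac{(K-1)L}4+288\,\beta\epsilon^2W(s)\,\E_1T .
\]
As $K-1\ge K/2$, the bound on $\bar T$ follows. Next, all the divergences $\KL(\PP_j\|\PP_k)$ are at most $9\kappa N$. So \eqref{eq:test} gives $L\le18\kappa N$, and Fano's inequality gives $\frac78\ln K\le9\kappa N+\ln2$. Since $\ln2\le L/3\le6\kappa N$, we get $\ln K\le18\kappa N$, and $\Lambda\le36\kappa N$.

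\emph{Individual task.} Apply \eqref{eq:test} to the pair formed by $\tau$ and the log $h$ of player $N$. Its law is $a(\tau)Q_N^{k,\tau}(h)q_N(\tau,h)\prod_{n<N}F_n^k(\tau)$. The divergence is therefore at most $\sum_{n<N}D_n^{1k}$ plus $64\epsilon^2$ times the expected number of pulls of arm $k$ by player $N$. After summing over $k$, the extra term is at most $64\epsilon^2p_N\E_1T$, and we conclude as before.
\end{proof}

\section{Private Distributed Knockout}

\subsection{Algorithm description}

The server is given a set of $N_\gamma$ players whose probabilities are all at least $\gamma$. Until Theorem~\ref{thm:main} we assume $\alpha\le1$. We add copies of the last arm so that $K$ is a power of two, which at most doubles $K$. A \emph{cell} is a dyadic interval of arms, and $\mu(A)=\max_{k\in A}\mu_k$. We set
\[
\rho=2^{-1/4},\qquad \eta_i=\rho^i\epsilon/36\quad(i\ge0).
\]
We use the following result \cite{EMM06}. On $h$ arms, {\sc Median Elimination} with accuracy $\eta\le1$ and failure probability $\delta'\le1/2$ returns an $\eta$-best arm with probability at least $1-\delta'$, and always makes $\Oh(h\eta^{-2}\ln(1/\delta'))$ pulls.

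\paragraph{Tests.} A test $(A,B,\theta,\eta)$, with \emph{tolerance} $\eta\le1$, asks for the sign of $\Delta=\mu(A)-\mu(B)+\theta$. Its answer is \emph{wrong} if it is ``no'' while $\Delta\ge\eta$, or ``yes'' while $\Delta\le-\eta$. A \emph{comparison} is a test with $\theta=0$. Its winner is $A$ after ``yes'' and $B$ after ``no''. If it is not wrong, the value of the winner is at least $\mu(A\cup B)-\eta$.

Tests are run in rounds. A round of \emph{length} $U$ lasts a number of steps that the server draws from the Poisson law of mean $U$. The numbers of activations of the players in the round are then independent Poisson variables of means $Up_n$. We write $u_n$ for a known lower bound on $Up_n$; in this section $u_n=U\gamma$.

Each test is given to a \emph{committee} of players that have never been used. Member $n$ makes $m_n$ pulls and computes a vote $V_n\in\{\pm1\}$. Right after its last pull it sends $Z_n$, equal to $V_n$ with probability $e^\alpha/(1+e^\alpha)$ and to $-V_n$ otherwise. The server answers ``yes'' if $\sum b_nZ_n\ge0$, the sum being over the bits received during the round. There are two kinds of vote, and $c_0$ denotes a large universal constant.
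\begin{itemize}
\item \emph{Set vote}, for cells of size at most $h$. On each of $A$ and $B$, the member runs {\sc Median Elimination} with accuracy $\eta/4$ and failure probability $1/16$. It then estimates the mean of the returned arm within $\eta/8$, with failure probability $1/16$. It votes for the sign of the resulting estimate of $\Delta$. We pad the number of pulls to $m_n=\lfloor c_0h/\eta^2\rfloor$, and set $b_n=\alpha/6$.
\item \emph{Arm vote}, for a comparison of two single arms $a,a'$. Here $m_n$ is the largest odd integer not exceeding $\max\{1,\min\{u_n,\eta^{-2}\}\}$. At each pull, a fair public coin selects $a$ or $a'$. The reward $y$ is turned into a random sign, equal to $+1$ with probability $y$ for $a$ and with probability $1-y$ for $a'$. The vote is the majority of these signs, and $b_n=\alpha\eta\sqrt{m_n}/9$.
\end{itemize}

The algorithm has three stages. As soon as a stage leaves a single arm, the server broadcasts it and stops.

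\paragraph{Stage I: knockout.} For a large constant $C_1$, let
\[
x=\frac{\alpha^2N_\gamma}{C_1L}\ge1,\qquad g=\frac Kx,\qquad G=\min\{K,2^{\lfloor\log_2x\rfloor}\},\qquad h_0=\frac KG .
\]
Either $g\le1$ and $h_0=1$, or $g>1$ and $h_0\le2g$. In both cases $G\le x\min\{1,g\}$. Cut the arms into $G$ cells of size $h_0$. Each level $l=0,\dots,\log_2G-1$ has two rounds. In the first, every cell with more than one arm is replaced by the winner of its two halves. In the second, the cells are paired and the losers are dropped. These comparisons have tolerance $\eta_l$, and use the arm vote for single arms and the set vote otherwise. The round length and the committee size are
\[
U_l=\frac{2c_0g\rho^l}{\gamma\eta_0^2},\qquad r_l=\left\lceil\frac{c_0(l+2)L}{\alpha^2\rho^{3l}\min\{1,g\}}\right\rceil .
\]
One cell $S$ remains. If it is not a single arm, then $|S|\le2g$.

\paragraph{Weighted tests.} Let $\lambda=L+\log_2|S|$ for the common task and $\lambda=L$ for the individual task. From now on, each test has a \emph{weight} $w\ge1$. It is given to $\lceil31c_0w/\alpha^2\rceil$ players and uses the set vote, in its own round of length $c_0h/(\gamma\eta^2)$, where $h=\max\{|A|,|B|\}$. If the total weight of a stage is about to exceed $29\lambda$, the algorithm aborts and outputs an arbitrary arm.

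\paragraph{Stage II: checked halving.} Let $d=\min\{\log_2|S|,\lfloor4\log_2\lambda\rfloor\}$ and $w_i=\lambda\rho^i$, so that $w_i\ge1$ for $i\le d$. The server computes $R=\textsc{Refine}(S,0)$ by Algorithm~\ref{alg:refine}. If $R$ is not a single arm, then $|R|\le2|S|/\lambda^4$.

\begin{algorithm}[ht]
\caption{$\textsc{Refine}(A,i)$; all tests of this call have weight $w_i$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE \textbf{if} $i=d$ \textbf{then return} $A$
\STATE \emph{split:} $A'\gets$ the winner of the two halves of $A$, with tolerance $\eta_i$
\REPEAT
\STATE $B\gets\textsc{Refine}(A',i+1)$
\STATE \emph{check:} run the test $(B,A',18\eta_i,\eta_i)$
\UNTIL{the check answers ``yes''}
\STATE \textbf{return} $B$
\end{algorithmic}
\end{algorithm}

\paragraph{Stage III for the common task: backtracking.} Let $|R|=2^D$, so that $1\le D\le\lambda$, and let $\eta=\eta_0/(4D)$. All tests have weight $\lambda/D$ and tolerance $\eta$. The server keeps a stack $A_0=R,A_1,\dots,A_j$, initially with $j=0$, and makes $4D$ moves. In a move with $j>0$, it runs the test $(A_j,R,(3j+1)\eta,\eta)$, and pops $A_j$ if the answer is ``no''. If the answer is ``yes'', or if $j=0$, it pushes the winner of the two halves of $A_j$, or a copy of $A_j$ if this is a single arm. At the end it broadcasts an arm of the top cell.

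\paragraph{Stage III for the individual task.} Here we require $N_\gamma=N$. The server broadcasts $R$. Each player runs {\sc Median Elimination} on $R$, with accuracy $3\eta_0$ and failure probability $\delta/4$, and sends nothing. Let $m=\Oh(|R|L/\epsilon^2)$, with $m\ge L$, bound the number of pulls needed. The server stops after $\lceil8m/\gamma\rceil$ further steps.

\medskip
Finally, the algorithm aborts if the rounds have not ended by step $3U^*$, where $U^*$ is defined in Lemma~\ref{lem:time}.

\subsection{Analysis of the algorithm output}

In this subsection we ignore the deadline $3U^*$ and suppose that unused players never run out. Lemmas~\ref{lem:bits} and~\ref{lem:time} deal with these two points.

\begin{lemma}\label{lem:vote}
For $c_0$ large enough, the following holds for a committee $J$, conditionally on everything before the round.
\begin{enumerate}
\item[(a)] With the set vote, if $u_n\ge c_0h/\eta^2$ for all $n\in J$, the answer is wrong with probability at most $\exp(-\alpha^2|J|/c_0)$.
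\item[(b)] With the arm vote, it is wrong with probability at most $\exp\big(-\frac{\alpha^2}{c_0}\sum_{n\in J}\min\{1,\eta^2u_n\}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $|\Delta|\ge\eta$. Let $\sigma$ be the sign of $\Delta$. Let $I_n$ indicate that member $n$ finishes in time, and let $\pi_n=\E I_n$. The variables $I_n$ and $Z_n$, $n\in J$, are all independent. Suppose that $\E[\sigma Z_n]\ge b_n$. Since $\cosh b-b\sinh b\le1-b^2/2$,
\[
\E e^{-b_nI_n\sigma Z_n}\le1-\pi_n+\pi_n(\cosh b_n-b_n\sinh b_n)\le e^{-\pi_nb_n^2/2}.
\]
By Markov's inequality, the answer is wrong with probability at most $\exp(-\sum_n\pi_nb_n^2/2)$. It remains to verify the supposition and to bound $\pi_n$. We have $\E Z_n=\tanh(\alpha/2)\E V_n$ and $\tanh(\alpha/2)\ge\alpha/3$. Also, $\pi_n\ge1/2$ whenever $u_n\ge m_n$, because a Poisson variable of integer mean $m_n$ has median $m_n$.

(a) With probability at least $3/4$, the estimates of $\mu(A)$ and $\mu(B)$ both have errors in $[-3\eta/8,\eta/8]$, and then $V_n=\sigma$. So $\E[\sigma Z_n]\ge\alpha/6$ and $\pi_nb_n^2/2\ge\alpha^2/144$.

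(b) The random signs are independent with mean $\mu_a-\mu_{a'}=\Delta$. Let $f(z)$ be the mean of the majority of $m=2j+1$ independent signs of mean $z$. The function $f$ is odd and increasing, with
\[
f'(z)=m\binom{2j}{j}4^{-j}(1-z^2)^j .
\]
We have $\binom{2j}j4^{-j}\ge1/\sqrt{2m}$. If $m\eta^2\le1$, then $(1-z^2)^j\ge1/2$ on $[0,\eta]$. Hence $\E[\sigma V_n]\ge f(\eta)\ge\eta\sqrt{m_n}/3$, and $\E[\sigma Z_n]\ge b_n$.

If $u_n\ge1$, then $\pi_n\ge1/2$ and $m_n\ge\min\{u_n,\eta^{-2}\}/3$. If $u_n<1$, then $m_n=1$ and $\pi_n\ge1-e^{-u_n}\ge u_n/2$. In both cases $\pi_nb_n^2/2\ge\alpha^2\min\{1,\eta^2u_n\}/972$.
\end{proof}

\begin{lemma}\label{lem:I}
With probability at least $1-2\delta/7$, we have $\mu(S)\ge\max_k\mu_k-13\eta_0$.
\end{lemma}

\begin{proof}
At level $l$ we have $\eta_l^2u_n=2c_0g\rho^{3l}$. A cell with more than one arm has size at most $h_02^{-l}\le2g\rho^{3l}$, so Lemma~\ref{lem:vote}(a) applies to it. For single arms, Lemma~\ref{lem:vote}(b) applies with $\min\{1,\eta_l^2u_n\}\ge\rho^{3l}\min\{1,g\}$. In both cases a given comparison is wrong with probability at most $\delta^{l+2}$.

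In each round, fix a best remaining arm and consider only the comparison that involves it. If that comparison is not wrong, the best remaining mean falls by at most $\eta_l$. The total loss is at most $2\eta_0/(1-\rho)\le13\eta_0$. The failure probability is at most $2\delta^2/(1-\delta)\le2\delta/7$.
\end{proof}

The later stages are analysed through the total weight of their wrong tests.

\begin{lemma}\label{lem:budget}
Let $\Xi$ be the total weight of the wrong tests in Stage~II, or in Stage~III. Then $\PP(\Xi\ge\lambda)\le\delta^2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:vote}(a), a test of weight $w$ is wrong with conditional probability at most $e^{-31w}$. It therefore multiplies $e^{31\Xi}$ by a factor of conditional mean at most $2\le e^w$. So $\exp(31\Xi-\text{weight used})$ is a supermartingale. The weight used is at most $29\lambda$, whence $\E e^{31\Xi}\le e^{29\lambda}$ and $\PP(\Xi\ge\lambda)\le e^{-2\lambda}\le\delta^2$.
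\end{proof}

\begin{lemma}\label{lem:II}
If $\Xi<\lambda$ in Stage~II, this stage does not abort and $\mu(R)\ge\mu(S)-20\eta_0$.
\end{lemma}

\begin{proof}
Call a finished call \emph{sound} if neither its split nor its last check is wrong. Calls at level $d$ are sound. The output $B$ of a sound call $\textsc{Refine}(A,i)$ satisfies
\begin{equation}\label{eq:sound}
\mu(B)\ge\mu(A)-20\eta_i,
\end{equation}
since the split loses at most $\eta_i$ and the last check allows a loss of at most $19\eta_i$.

Consider a check at level $i$ that answers ``no''. If the call that it examines is sound, then \eqref{eq:sound} gives $\Delta\ge(18-20\rho)\eta_i\ge\eta_i$, so the check is wrong. Otherwise the split or the last check of the examined call is wrong. In either case we charge the rejection to a wrong test of weight at least $\rho w_i$. No test is charged twice: a wrong ``no'' is charged only for itself, and a wrong split or ``yes'' only when the output of its own call is rejected.

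Give each call at level $i<d$ a credit of $13w_i$. Since $2+13\rho\le13$, this pays for its split, its first check and the credit of its first inner call. Each rejection at level $i$ requires a further $w_i+13w_{i+1}\le13w_i$. The weight requested up to any moment, including that of the next test, is thus at most $13\lambda+13\Xi/\rho<29\lambda$. Hence the stage does not abort. It ends, because all weights are at least $1$. The tests of the outermost call have weight $\lambda>\Xi$, so this call is sound, and \eqref{eq:sound} applies.
\end{proof}

\begin{lemma}\label{lem:III}
If $\Xi<\lambda$ in Stage~III for the common task, the output has mean at least $\mu(R)-3\eta_0$.
\end{lemma}

\begin{proof}
The stage uses weight at most $8\lambda$, so it does not abort. Call a move \emph{faulty} if it contains a wrong test. Fewer than $D$ moves are faulty. Call an entry $A_j$ \emph{safe} if $\mu(A_j)\ge\mu(R)-3j\eta$.

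A non-faulty push starts from an entry with $\mu(A_j)\ge\mu(R)-(3j+2)\eta$ and loses at most $\eta$, so it creates a safe entry. A non-faulty pop removes an unsafe entry, which must have been pushed by a faulty move. So the number of pops is at most the number of faulty moves, and the final value of $j$ exceeds $4D-2D=2D$.

The final entries $A_D,\dots,A_j$ are all the same single arm. There are more than $D$ of them, so one was pushed by a non-faulty move and is safe. The mean of this arm is at least $\mu(R)-12D\eta=\mu(R)-3\eta_0$.
\end{proof}

\subsection{Analysis of the number of transmitted bits}

\begin{lemma}\label{lem:bits}
There are constants $C_1\le C_0$ such that the algorithm never runs out of players if $\alpha^2N_\gamma\ge C_0\Lambda$ (common task) or $\alpha^2N_\gamma\ge C_0L$ (individual task). It is $\alpha$-private, each player sends at most one bit, and $\Oh(N\log K)$ bits are transmitted in all.
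\end{lemma}

\begin{proof}
Level $l$ of Stage~I has at most $2G2^{-l}$ tests. Since $2^{-l}\rho^{-3l}=\rho^l$, this stage uses at most
\[
\frac{4c_0GL}{\alpha^2\min\{1,g\}}\sum_{l\ge0}(l+2)\rho^l=\Oh\Big(\frac{xL}{\alpha^2}\Big)=\Oh\Big(\frac{N_\gamma}{C_1}\Big)
\]
players. We choose $C_1$ to make this at most $N_\gamma/2$. Stages~II and~III use $\Oh(\lambda/\alpha^2)$ players, where $\lambda\le2\Lambda$ or $\lambda=L$. We choose $C_0$ to make this at most $N_\gamma/2$.

So each player serves on at most one committee. The time of its message is determined by the transcript. Whatever its log, each value of its bit has probability between $1/(1+e^\alpha)$ and $e^\alpha/(1+e^\alpha)$. This proves privacy.

An instruction names the stage, two cells, and indices $l$, $i$ or $(j,D)$ of size $\Oh(\log K)$. It takes $\Oh(\log K)$ bits, as does the final broadcast to each player.
\end{proof}

\subsection{Analysis of the number of draws of players}

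\begin{lemma}\label{lem:time}
The round lengths always sum to at most some $U^*=\Oh\big(t^*/(\alpha^2\gamma N_\gamma)\big)$ with $U^*\ge2L$. The deadline $3U^*$ causes an abort with probability at most $\delta^2$. The last stage for the individual task takes $\Oh(U^*)$ steps.
\end{lemma}

\begin{proof}
Take for $U^*$ a large multiple of $g/(\gamma\epsilon^2)=C_1t^*/(\alpha^2\gamma N_\gamma)\ge L$. In Stage~I, $\sum_l2U_l=\Oh(g/(\gamma\epsilon^2))$.

In Stage~II, a test at level $i$ involves cells of size at most $|S|2^{-i}$. Its round has length at most
\[
\frac{c_0|S|2^{-i}}{\gamma\eta_i^2}=\frac{c_0|S|\rho^{2i}}{\gamma\eta_0^2}\le\frac{w_i}\lambda\cdot\frac{c_0|S|}{\gamma\eta_0^2}.
\]
The weights sum to at most $29\lambda$ and $|S|\le2g$, so the total is again $\Oh(g/(\gamma\epsilon^2))$.

For the common task, Stage~III has at most $8D$ rounds, each of length $c_0|R|(4D)^2/(\gamma\eta_0^2)$. For the individual task, it takes $\Oh(|R|L/(\gamma\epsilon^2))$ steps. Both totals are $\Oh(g/(\gamma\epsilon^2))$, because $|R|\le4g/\lambda^4$ and $D,L\le\lambda$.

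The numbers of steps in the rounds can be realized as successive increments of one Poisson process of rate one. Their sum is therefore dominated by a Poisson variable of mean $U^*$. This variable exceeds $3U^*$ with probability at most $e^{-U^*}\le\delta^2$.
\end{proof}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for all $\alpha>0$. Suppose that the server is given $N_\gamma$ players of probability at least $\gamma$.
\begin{enumerate}
\item[(i)] If $\kappa N_\gamma\ge C\ln(K/\delta)$, then {\sc Private Distributed Knockout} is $\alpha$-private, solves the common task, and always stops within
\[
\Oh\left(\frac{K}{\beta\,\epsilon^2\,\gamma N_\gamma}\ln\frac1\delta\right)\ \text{draws of players.}
\]
\item[(ii)] If $N_\gamma=N$ and $\kappa N\ge C\ln(1/\delta)$, the same holds for the individual task.
\end{enumerate}
For $\alpha\le1$, each player sends at most one bit and the communication cost is $\Oh(N\log K)$ bits. For $\alpha>1$ it is $\Oh(N\log K+\Lambda\log(K\Lambda))$ bits. When $N_\gamma=N$ and $\gamma=p_N$, the speed-up is $\Omega(\beta N)$.
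\end{theorem}

\begin{proof}
Take $C=2C_0$, and first let $\alpha\le1$. Privacy, bits and time are given by Lemmas~\ref{lem:bits} and~\ref{lem:time}. By Lemmas~\ref{lem:I}--\ref{lem:III}, the total loss is at most $(13+20+3)\eta_0=\epsilon$.

For the common task, the failure probability is at most $2\delta/7+3\delta^2\le\delta$. For the individual task, Chernoff's bound shows that a given player has fewer than $m$ activations in the last stage with probability at most $e^{-3m}\le\delta^3$. Its failure probability is at most $2\delta/7+2\delta^2+\delta/4+\delta^3\le\delta$.

For $\alpha>1$, split each player into $v=\lceil C_0\Lambda/N_\gamma\rceil$ copies, with $L$ in place of $\Lambda$ for (ii). A public coin assigns each activation to a uniformly chosen copy. Run the algorithm on the copies at privacy level $1$; for (ii), each player outputs the arm of its first copy. There are $vN_\gamma$ copies of probability at least $\gamma/v$, so the product $\gamma N_\gamma$ is unchanged. The hypothesis gives $v\le\alpha$, and each $q_n$ varies by a factor at most $e^v$, so the algorithm is $\alpha$-private. If $v>1$, each message also names a copy, and $vN_\gamma\le2C_0\Lambda$. This gives the stated communication cost.
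\end{proof}

\begin{corollary}\label{cor:uniform}
Let $P$ be uniform. No $\alpha$-private algorithm solves the common task if $\kappa N<\Lambda/36$, and the optimal speed-up is $\Theta(\beta N)$ if $\kappa N\ge C\Lambda$. For the individual task, the optimal speed-up is $\Theta(1)$ if $\kappa N\le L/36$, and $\Theta(\beta N)$ if $\kappa N\ge CL$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:main}. If $\kappa N\le L/36$, then $W(s)=0$ in Theorem~\ref{thm:lower}, and a constant speed-up is obtained by running {\sc Median Elimination} on each player without communication. If $\kappa N\ge CL$, then $\beta N\ge1$, so the term $p_N$ in Theorem~\ref{thm:lower} is at most $\beta$.
\end{proof}

\begin{remark}[no clock]\label{rem:clock}
For the common task with $\alpha\le1$, the server can drop the deadline and end each round when all its committees have replied. It then needs neither a clock nor the value of $\gamma$. Lemma~\ref{lem:vote} holds with $\pi_n=1$, so correctness, privacy and bits are unchanged. In a round of length $U$, each member needs at most $\max\{1,\gamma U\}$ activations. By Chernoff's bound and a union bound, the round lasts $\Oh(U+\ln(2N)/\gamma)$ steps on average. There are $\Oh(\Lambda)$ rounds, so the expected time grows by an additive $\Oh(\Lambda\ln(2N)/\gamma)$, which does not depend on $\epsilon$.

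In particular, for uniform $P$, $N\ge C\Lambda$ and small $\epsilon$, a speed-up of order $N$ is reached with $\Oh(N\log K)$ bits and no clock. So the lower bound of $2N(K-1)\lceil\log_2K\rceil$ bits in Theorem~1 of \cite{F16} does not hold for large $K$.
\end{remark}

\section{Extended Private Distributed Knockout}

\subsection{Algorithm description}

Theorem~\ref{thm:main} uses a single level of activity $\gamma$, whereas Theorem~\ref{thm:lower} involves all but the most active players. The extended algorithm uses all levels at once. We first assume that $\alpha\le1$ and that $P$ is known. For a large constant $C_2$, let
\[
s_0=\left\lceil\frac{C\ln(2K/\delta)}{\alpha^2}\right\rceil,\qquad U=\frac{C_2t^*}{\alpha^2W(2s_0)},\qquad g_n=\epsilon^2Up_n .
\]
Then $\sum_{n>2s_0}g_n=C_2KL/\alpha^2$. Call a player $n>2s_0$ \emph{light} if $g_n<1$, and \emph{heavy} otherwise.

\paragraph{Case 1: the light players carry at least half of this sum.} Pad the number of arms to a power of two and run a knockout on single arms. Level $l$ is one round of length $36^2U\rho^l$, with the arm vote, tolerance $\eta_l$, and $u_n=36^2U\rho^lp_n$. A committee is formed by adding unused light players until their values $g_n$ sum to at least $c_0(l+2)L/(\alpha^2\rho^{3l})$. The algorithm aborts once the number of steps exceeds three times the sum of the round lengths.

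\paragraph{Case 2: the heavy players carry more than half.} Let $b^*=\lfloor\log_2g_{2s_0+1}\rfloor\ge0$. For $0\le b\le b^*$, class $b$ consists of the heavy players with $2^b\le g_n<2^{b+1}$. Players $s_0+1,\dots,2s_0$ are added to class $b^*$, and players $1,\dots,s_0$ are kept in reserve. Let $M_b$ be the size of class $b$. Discard class $b$ if $M_b<s_0$ or if $2^b<2^{b^*}s_0/N$.

Divide the arms into intervals, giving at most $K_b=\lceil\alpha^2M_b2^b/L\rceil$ arms to each remaining class $b$. In parallel, each class runs {\sc Private Distributed Knockout} on its arms, with parameters $\epsilon/2$, $\delta/2$ and $\gamma_b=2^b/(\epsilon^2U)$. The reserve then runs it on the winners, with parameters $\epsilon/2$, $\delta/2$ and $\gamma_{b^*}$. Runs with fewer than two arms are skipped, and only the final winner is broadcast.

\paragraph{Unknown distribution.} Let $H=\lceil6\ln(4N/\delta)\rceil$. During a warm-up, player $n$ sends one fixed bit at its $H$-th activation. If this happens at step $t_n$, the server sets $\hat p_n=H/(2t_n)$; until then $\hat p_n=0$. Let $\hat W$ be the sum of all but the $2s_0$ largest estimates, with $s_0$ computed for $\delta/2$. The warm-up ends at the first step $t$ with $\hat W\ge NH/t$. The server rounds the estimates down to multiples of $\hat W/(2N)$. It then runs the algorithm above with these values in place of the $p_n$, and with failure probability $\delta/2$.

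\subsection{Analysis}

\begin{theorem}\label{thm:ext}
There is a universal constant $C'$ such that the following holds whenever $W=W(C'\Lambda/\kappa)$ is positive.
\begin{enumerate}
\item[(i)] If $P$ is known, the extended algorithm is $\alpha$-private, solves the common task, and always stops within $\Oh\big(t^*/(\beta W)\big)$ draws. For $\alpha\le1$, each player sends at most one bit and $\Oh(N\log K)$ bits are transmitted in all.
\item[(ii)] If $P$ is unknown and $\alpha\le1$, the version with a warm-up is $\alpha$-private. With probability at least $1-\delta$, it outputs an $\epsilon$-best arm within
\[
\Oh\left(\frac{t^*}{\alpha^2W}+\frac{N\ln(N/\delta)}{W}\right)\ \text{draws.}
\]
Each player sends at most two bits, and $\Oh(N\log(NK))$ bits are transmitted in all.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\alpha\le1$. For $C'$ large we have $W(2s_0)\ge W$, so it suffices to bound the time by $\Oh(U)$. Each player votes at most once, which gives privacy.

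\emph{Case 1.} We have $\eta_l^2u_n=\rho^{3l}g_n<1$. By Lemma~\ref{lem:vote}(b), a comparison at level $l$ is wrong with probability at most $\delta^{l+2}$. Correctness follows as in Lemmas~\ref{lem:I} and~\ref{lem:time}, and the round lengths sum to $\Oh(U)$.

Each committee exceeds its target by less than $1$, and level $l$ has at most $K2^{-l}$ committees. So the values $g_n$ of all the players used sum to at most
\[
\frac{2c_0KL}{\alpha^2}\sum_{l\ge0}(l+2)\rho^l .
\]
For $C_2$ large, the light players suffice. Each instruction takes $\Oh(\log K)$ bits.

\emph{Case 2.} Before discarding, $\sum_bM_b2^b\ge C_2KL/(4\alpha^2)$. Class $b^*$ is kept, and contributes at least $s_02^{b^*}$. The classes with $M_b<s_0$ contribute at most $s_02^{b^*}$ in total. So do the classes with $2^b<2^{b^*}s_0/N$. The remaining classes thus keep at least a third of the sum. For $C_2\ge12$, it follows that $\sum_bK_b\ge K$, so all arms are assigned.

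Each remaining class has at least $s_0$ players, all of probability at least $\gamma_b$, and $K_b\le2\alpha^2M_b2^b/L$. By Theorem~\ref{thm:main}, it finishes within
\[
\Oh\left(\frac{K_bL}{\alpha^2\epsilon^2\gamma_bM_b}\right)=\Oh(U)
\]
steps. The number $j$ of winners satisfies $j\le b^*+1\le2^{b^*}$ and $j\le1+\log_2(N/s_0)\le2N/s_0$. By the first bound, the reserve finishes within $\Oh(jL/(\alpha^2\epsilon^2\gamma_{b^*}s_0))=\Oh(U)$ steps. By the second, sending it the list of winners costs $\Oh(s_0j\log K)=\Oh(N\log K)$ bits. The output is $\epsilon$-best if two runs succeed: that of the class holding a fixed best arm, and that of the reserve. This has probability at least $1-\delta$.

For $\alpha>1$, split each player into $v=\lfloor\alpha\rfloor$ copies as in Theorem~\ref{thm:main}, and run the algorithm at privacy level $1$. Put $y=2s_0/v$, and remove the $2s_0$ most active copies. The remaining probability is at least $1/2$ if $y<1/2$, and at least $W(\lceil y\rceil)\ge W(2y)$ otherwise. Since $2y=\Oh(\Lambda/\alpha)$, it is at least $W/2$ for $C'$ large.

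(ii) The warm-up messages do not depend on the logs, so they do not affect privacy. By Chernoff's bounds, $\PP(t_n<H/(2p_n))\le e^{-H/6}$ and $\PP(t_n>3H/p_n)\le e^{-H/4}$. So with probability at least $1-\delta/2$, we have $H/(2p_n)\le t_n\le3H/p_n$ for all $n$. On this event, at every step $t$ of the warm-up,
\[
\hat p_n\le p_n\le6\hat p_n+\frac{3H}t,\qquad\text{hence}\qquad W(2s_0)\le6\hat W+\frac{3NH}t .
\]
The warm-up therefore ends by step $\lceil9NH/W(2s_0)\rceil$, and at its end $\hat W\ge W(2s_0)/9$. Rounding loses at most half of $\hat W$.

The proof of (i) uses only that the probabilities given to the algorithm are lower bounds on the true ones, so it applies to the rounded estimates. The players need a few more parameters. In Case~1, $g_n$ is determined by two integers at most $2N$. In Case~2, a player needs the size of its class and the interval of arms of that class. This adds $\Oh(\log(NK))$ bits per player.
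\end{proof}

By Theorem~\ref{thm:lower}, the time in (i) is optimal up to a constant whenever $W(C'\Lambda/\kappa)$ and $W(L/(36\kappa))$ have the same order. This holds for every distribution in which the $C'\Lambda/\kappa$ most active players generate at most half of the events.

Theorems~3 and~4 of \cite{F16} depend on $P$ through $\gamma N_\gamma$, which can be much smaller than $W$. Take $\alpha=1$, the Zipf law $p_n\propto1/n$, and $N\ge(C'\Lambda)^2$. Then $W=\Omega(1)$, and the time in (i) is of the centralized order $t^*$. In contrast, $\gamma N_\gamma\le1/\ln N$ for every $\gamma$.

\section{Conclusion and future works}

For equally active players, we have determined up to constants the worst-case speed-up of best arm identification under player-level local privacy, and the number of players needed to reach it. For $\alpha\le1$, one bit from each player suffices. The same speed of learning, $\Theta(t^*/\beta)$ draws, is optimal for every known distribution in which the $C'\Lambda/\kappa$ most active players generate at most half of the events.

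Several questions remain open. For more concentrated distributions, our bounds evaluate $W$ at different points and need not match. We do not claim that the total of $\Oh(N\log K)$ bits is optimal, and we give no gap-dependent bounds. Our lower bound concerns pure differential privacy. Finally, the constants are large and we report no experiments, so a practical version is left for future work.

\end{document}
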